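# Spherical Collapse: What the Gradient-Penalized CryoGAN Loss Selects in Strong High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

We ask which volume minimizes the gradient-penalized objective of CryoGAN when the dataset is finite and the discriminator is unrestricted. We consider images with $M\to\infty$ pixels, white Gaussian noise of known variance $\sigma^2$, and a growing but subexponential number of images. For a fixed band-limited molecule with uniform poses, no shifts, one contrast transfer function, and candidate volumes of comparable amplitude, we find a sharp law. The squared distance from the minimizer to the *spherical average* of the molecule, relative to that of the molecule itself, has order

$$\Big(1+\frac{\lambda}{\sigma\sqrt M}\Big)\,\mathrm{SNR}$$

whenever this quantity is small. Here $\lambda$ is the penalty weight and SNR is the fixed signal-to-noise ratio. The minimizer is then almost spherical. In the same setting, the exact Wasserstein loss recovers the distribution of clean projections, and so does the penalized loss once $\lambda\gg\sigma\sqrt M/\mathrm{SNR}$. Collapse bounds with explicit constants hold more generally for bounded clean images that span $o(M)$ dimensions.

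CryoGAN, introduced by Gupta, McCann, Donati, and Unser [1], reconstructs a molecule from cryo-electron microscopy (cryo-EM) images without estimating their poses. A simulator produces noisy projections of a candidate volume, and a discriminator compares them with the data. The supporting theory asks whether two volumes can have the same image distribution.

Two substitutions separate this theory from the objective that is finally posed. The data distribution becomes a finite dataset. The Lipschitz constraint of the Wasserstein GAN [2] becomes a gradient penalty [3], evaluated on segments that join real and simulated images. It is natural to ask whether the molecule is still the solution afterwards.

In the setting above, the first substitution alone is harmless, but at low SNR and fixed $\lambda$ the two together erase almost all angular structure. The penalized loss was already known to be a congested-transport cost [4], and empirical Wasserstein losses were known to generalize poorly or to have wrong minima [5–8]. To our knowledge, those works do not locate the minimizer of the penalized loss or determine the weight that it needs.

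## RESULTS

### The Setting

We measure image energies in units of the noise energy $\sigma^2M$. Let $m$ be the mean clean image of the true volume $x^*$, and let

$$\eta(x)^2=\mathbb E\,|H_\varphi x-m|^2,\qquad v=\eta(x^*)^2,\qquad \ell=\lim\frac{\lambda}{\sigma\sqrt M},$$

where $H_\varphi$ is the random imaging operator. Thus $v$ is the SNR of the varying part of the images. We assume that the clean images of all candidates span $o(M)$ dimensions and lie within squared distance $b\le1$ of $m$. The number of images satisfies $N\to\infty$ and $\log N=o(M)$. We write $\hat x$ for any minimizer of the loss.

In the *basic model*, the poses are uniform, there are no shifts, there is one contrast transfer function (CTF), and the spherical average $\bar x$ of $x^*$ is a candidate. Every clean image of $\bar x$ equals $m$. Hence $\eta(x)$ is the distance from $x$ to $\bar x$ in the seminorm $\|x\|_H^2=\mathbb E|H_\varphi x|^2$.

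### Collapse Under a Weak Penalty

Consider the basic model with $\ell=0$. Suppose that no principal component of the true clean images has variance above $\Lambda\le1/8$. Theorem 1 gives

$$\|\hat x-\bar x\|_H^2\le\Lambda\,\|x^*-\bar x\|_H^2+o(1).$$

For instance, if the strongest component carries 1% of the noise energy, then the minimizer asymptotically has at most 1% of the molecule's aspherical energy. A weaker bound covers random shifts and CTFs.

The case $\ell=0$ is the one suggested by practice. For unit-variance, noise-dominated images of $180\times180$ pixels, $\sigma\sqrt M$ exceeds 100, while [1] uses $\lambda=0.001$ and $\lambda=1$.

### The Weight Needed for Recovery

For a fixed band-limited molecule in the basic model with small $v$, Theorem 3 shows that, with probability tending to one,

$$\frac{\|\hat x-\bar x\|_H^2}{\|x^*-\bar x\|_H^2}\asymp(1+\ell)v\qquad\text{when }(1+\ell)v\text{ is small}.$$

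When $\ell v\ge1$, the squared Wasserstein distance between the clean-image distributions of $\hat x$ and $x^*$ is at most $Cv(\ell v)^{-2/5}+o(1)$. The transition therefore takes place at $\lambda\asymp\sigma\sqrt M/\mathrm{SNR}$.

## DISCUSSION

The mechanism is geometric. A point on a penalty segment contains a fraction of the noise of one real image, and in high dimension this identifies that image. Segments that lead to different real images thus separate almost at once. The discriminator can treat each bundle of segments separately, so the loss approaches the cost of pairing real and simulated images *at random*. That cost is smallest when every simulated clean image equals the mean.

Our theorems are asymptotic and concern the global minimizers of objective (10) of [1]. They do not describe the output of its training algorithm. That algorithm uses a convolutional discriminator, and its volume update ignores the dependence of the penalty on the volume. We also leave out image normalization, the learned noise scale, and the finite pool of noise patches. There is thus no conflict with the experiments of [1]. In our collapse regime, however, a successful reconstruction cannot be explained by exact solution of the stated min-max problem.

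### Roadmap for Future Work

It remains open whether the equilibria of the alternating algorithm also collapse when the discriminator is unrestricted. Clean images that span a fixed fraction of all dimensions are not covered either.

## References

[1] H. Gupta, M. T. McCann, L. Donati, and M. Unser, "CryoGAN: A new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning," preprint, 2020.

[2] M. Arjovsky, S. Chintala, and L. Bottou, "Wasserstein generative adversarial networks," *ICML*, 2017.

[3] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, and A. Courville, "Improved training of Wasserstein GANs," *NeurIPS*, 2017.

[4] T. Milne and A. Nachman, "Wasserstein GANs with gradient penalty compute congested transport," arXiv:2109.00528.

[5] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, "Generalization and equilibrium in generative adversarial nets," *ICML*, 2017.

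[6] M. G. Bellemare *et al.*, "The Cramer distance as a solution to biased Wasserstein gradients," arXiv:1705.10743.

[7] S. Feizi, F. Farnia, T. Ginart, and D. Tse, "Understanding GANs: the LQG setting," arXiv:1710.10793.

[8] J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb, "Wasserstein GANs work because they fail (to approximate the Wasserstein distance)," arXiv:2103.01678.

[9] H. Petzka, A. Fischer, and D. Lukovnikov, "On the regularization of Wasserstein GANs," arXiv:1709.08894.

[10] M. Gemici, Z. Akata, and M. Welling, "Primal-dual Wasserstein GAN," arXiv:1805.09575.

[11] Y. Mroueh, C.-L. Li, T. Sercu, A. Raj, and Y. Cheng, "Sobolev GAN," *ICLR*, 2018.

[12] X. Liu, C. Gong, and Q. Liu, "Flow straight and fast: Learning to generate and transfer data with rectified flow," *ICLR*, 2023.

[13] G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard, "Dynamical regimes of diffusion models," *Nature Communications*, 2024.

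[14] J. Niles-Weed and P. Rigollet, "Estimation of Wasserstein distances in the spiked transport model," *Bernoulli*, 2022.

## ONLINE METHODS

### Image Formation Model

An image of a volume $x$ is $H_\varphi x+n\in\mathbb R^M$, where

- $x$ belongs to a compact set $\mathcal X$ in a finite-dimensional space;
- $H_\varphi$ is linear, and $\varphi$ (pose, shift, and CTF) has a known law;
- $n\sim\mathcal N(0,\sigma^2I_M)$ is independent of $\varphi$.

The data $y_1,\dots,y_N$ are independent images of $x^*\in\mathcal X$. Given the data, draw independently a simulated image $Y$ of $x$, a uniform index $I$, and a uniform $\alpha\in[0,1]$. Put

$$\beta=1-\alpha,\qquad Z=\beta Y+\alpha y_I,\qquad V=y_I-Y.$$

Expectations are conditional on the data. For $\lambda>0$, the loss is

$$J(x)=\sup_D\ \mathbb E\big[D(y_I)-D(Y)-\lambda(|\nabla D(Z)|-1)^2\big],\tag{1}$$

where $D$ ranges over all Lipschitz functions, with any constant. This is objective (10) of [1] on the dataset. We give the penalty the sign used in [3], since the sign printed in [1] makes the supremum infinite.

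The variable $Z$ has a density, so $\nabla D(Z)$ exists almost surely. Gaussian smoothing makes the expectation continuous in $x$ for each $D$. Hence $J$ is lower semicontinuous and has a minimizer $\hat x$.

Subtracting $m=\mathbb EH_\varphi x^*$ from the images, and dividing the images, $D$, and $\lambda$ by $\sigma\sqrt M$, preserves the minimizers. **From now on, $\sigma^2M=1$**, and

$$y_i=s_i+n_i,\qquad Y=t+n_0.$$

Here $t=H_\varphi x-m$ has law $\mu_x$, and the $s_i$ have the centered law $\nu=\mu_{x^*}$. We write $s$ for a sample of $\nu$ independent of $t$, so that $v=\mathbb E|s|^2$ and $\eta(x)^2=\mathbb E|t|^2$.

As $M\to\infty$, we assume that

1. all clean images lie in a subspace $E$ of dimension $d=o(M)$;
2. $N\to\infty$ and $\log N=o(M)$;
3. $|H_\varphi x-m|^2\le b$ for all $\varphi$ and $x\in\mathcal X$, with a constant $b\in(0,1]$;
4. $\lambda\to\ell\in[0,\infty]$.

The volumes and operators may depend on $M$. The symbol $o(1)$ denotes a term that tends to zero in probability, uniformly in $x$. We write $W_1$ and $W_2$ for the Wasserstein distances.

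### Mathematical Framework

Set $\gamma=\sqrt2\lambda$ and $\omega=\gamma/(1+\gamma)$. The rescaled loss $K=(4\lambda J-2\gamma)/(1+\gamma)$ has the same minimizers as $J$. Define the *defect*

$$\Delta(x)=\inf_{G\text{ Lipschitz}}\mathbb E\big[|\nabla G(Z)-V|^2+\gamma(|\nabla G(Z)|-\sqrt2)^2\big].\tag{2}$$

Call a square-integrable random vector $U$ a *flow* if $\mathbb E\langle\nabla D(Z),U\rangle=\mathbb E[D(y_I)-D(Y)]$ for every Lipschitz $D$. Integration in $\alpha$ shows that $V$ is a flow.

**Lemma 1.** *We have $K(x)=\mathbb E|V|^2-\Delta(x)$. Moreover, every flow $U$ satisfies*

$$J(x)\le\mathbb E\Big[|U|+\frac{|U|^2}{4\lambda}\Big],\qquad\text{equivalently}\qquad K(x)\le\frac{\mathbb E[|U|^2+2\sqrt2\gamma|U|]-2\gamma}{1+\gamma}.\tag{3}$$

*Proof.* With $P=2\lambda\nabla D/(1+\gamma)$, expansion of the squares gives

$$4\lambda\big[\langle\nabla D,V\rangle-\lambda(|\nabla D|-1)^2\big]=2\gamma+(1+\gamma)\big[|V|^2-|P-V|^2-\gamma(|P|-\sqrt2)^2\big].$$

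This proves the identity. The bound follows from $a|U|-\lambda(a-1)^2\le|U|+|U|^2/(4\lambda)$, applied to $a=|\nabla D(Z)|$. ∎

All three theorems also hold for the one-sided penalty $(|\nabla D|-1)_+^2$. It can only increase $J$, and it preserves (3), from which all our upper bounds on the loss follow.

### Related Works

**The gradient penalty.** The closest work is that of Milne and Nachman [4]. For bounded densities on a bounded convex domain, they identify the one-sided loss with a congested-transport cost and show that it exceeds $W_1$. Inequality (3) is the elementary half of that duality. They compare two fixed distributions, whereas we minimize over the generator for a finite dataset. The use of independently paired endpoints in the penalty was criticized in [9, 10]. The quadratic problem at $\gamma=0$ is of the type studied in [11].

**Empirical Wasserstein losses.** Their poor generalization and wrong minima are studied in [5–8]. In particular, [8] observes experimentally that a point mass at the mean can have a lower batch Wasserstein loss than a perfect generator. The effect proved here is different, because it occurs where the empirical Wasserstein loss recovers the clean-image law.

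**Borrowed ideas.** The first term of (2) is a time-independent form of the rectified-flow regression loss [12]. That a noisy interpolant identifies its training image, unless the dataset is exponentially large, is familiar from diffusion models [13]. Assumption 1 resembles the spiked transport model [14].

## SUPPLEMENTARY MATERIALS

### Theoretical Collapse Guarantee

**Theorem 1.** *Let Assumptions 1–4 hold with $\ell<\infty$. Put $A=(1+\sqrt2\ell)b$ and $\eta_0=\min_{\mathcal X}\eta$. Every minimizer $\hat x$ of (1) satisfies the following.*

*(a) If $A\le1/8$, then $\eta(\hat x)^2\le\eta_0^2+3\sqrt A\,v+o(1)$.*

*(b) If $A\le1/8$ and $\eta_0=0$, then $\eta(\hat x)^2\le4Av+o(1)$.*

*(c) If $\ell=0$, $\eta_0=0$, and $\operatorname{Cov}(s)\preceq\Lambda I$ for a constant $\Lambda\in(0,1/8]$, then $\eta(\hat x)^2\le\Lambda v+o(1)$.*

The basic model has $\eta_0=0$. To interpret (a) with random shifts and CTFs, suppose that the pose is uniform and independent of them, and that $\mathcal X$ is convex and rotation invariant. Then $\eta^2$ is a rotation-invariant convex quadratic, so averaging gives a spherical minimizer $x_0$. First-order optimality yields $\|x-x_0\|_H^2\le\eta(x)^2-\eta_0^2$ on $\mathcal X$. Thus $\hat x$ lies within squared distance $3\sqrt A\,v+o(1)$ of a spherical volume.

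*Proof.* We use two facts established below, Equation (5) and Proposition 1. Write $\eta=\eta(\hat x)$, and let $x_0$ attain $\eta_0$. Taking $U=V$ in (3) gives $K\le\mathbb E[|V|^2-\omega(|V|-\sqrt2)^2]\le\mathbb E|V|^2$. Since $K(\hat x)\le K(x_0)$, Lemma 1 and (5) imply

$$\eta^2\le\eta_0^2+\Delta(\hat x)+o(1).$$

For (c), Proposition 1 with $q=\sqrt8/\Lambda$ gives

$$\Big(1-\frac1{\sqrt8}-\frac{10}{64}-\frac18\Big)\eta^2\le\frac{\Lambda v}{\sqrt8}+o(1).$$

The bracket exceeds $0.365>1/\sqrt8$, which proves (c).

For (a) and (b), apply Proposition 1 with $\Lambda=b$. Using $\mathbb E|s-t|^4\le4b(v+\eta^2)$, $\omega\le\gamma$, and $b\le A\le1/8$, we obtain

$$\eta^2\le\eta_0^2+\Big(\frac1q+\frac{5A}8\Big)v+\Big(\frac{Aq}8+2A\Big)\eta^2+o(1).$$

The choice $q=4/A$ proves (b). The choice $q=2/\sqrt A$ gives $\eta^2\le\eta_0^2+\sqrt A(3v/4+\eta^2)+o(1)$. As $\eta_0^2\le v$, this implies $\eta^2\le2v+o(1)$. Substituting back proves (a). ∎

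### Notations and Preliminaries

Let $\Pi$ be the orthogonal projection onto $E$, and put $\xi_i=n_i-\Pi n_i$. Choose $\varepsilon\to0$ with $\varepsilon^2M/(d+\log N)\to\infty$. Consider the inequalities

$$|\Pi n_i|\le\varepsilon,\qquad|\langle\xi_i,\xi_j\rangle-\mathbf 1_{i=j}|\le\varepsilon\qquad(0\le i,j\le N).\tag{4}$$

By Gaussian and chi-squared tail bounds, each fails with probability at most $Ce^{-c\varepsilon^2M}$. Those with $i,j\ge1$ therefore hold together with probability tending to one, and we restrict to such datasets.

Given such a dataset, $\langle\xi_0,\xi_j\rangle$ is Gaussian with variance at most $2/M$ for $j\ge1$. Hence the event $\mathcal T$ that $n_0$ satisfies the remaining inequalities has probability $1-o(N^{-p})$ for every fixed $p$.

The empirical means over $s_1,\dots,s_N$ of $|s|^2$, $|s|^4$, $s$, $|s|^2s$, and $ss^{\mathsf T}$ have mean squared error at most $1/N$, in Euclidean or Frobenius norm. Thus the empirical mean of any polynomial of degree at most two in $(|s|^2,\langle s,t\rangle,|t|^2)$ with bounded coefficients is within $o(1)$ of its $\nu$-mean, uniformly for $|t|\le1$. In particular,

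$$\mathbb E|V|^2=1+\mathbb E|y_I-t|^2=2+v+\eta(x)^2+o(1).\tag{5}$$

### Construction of the Discriminator

**Proposition 1.** *Let Assumptions 1–4 hold with $\ell<\infty$, and let $\operatorname{Cov}(s)\preceq\Lambda I$. For every fixed $q\ge3$ and all $x\in\mathcal X$, with $\eta=\eta(x)$,*

$$\Delta(x)\le\frac vq+\frac{(1+\gamma)(q+10)\Lambda+b}{8}\,\eta^2+\frac\omega8\,\mathbb E|s-t|^4+\gamma b^2(v+\eta^2)+o(1).\tag{6}$$

*Proof.* We define a function for each real image, glue these functions together, and estimate the result.

*Step 1: One real image.* Put $k=(q-1)/2\ge1$ and $\chi(\alpha)=1-\beta^k$. Fix a smooth function $\varrho$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. For $s,w\in E$ with $|s|\le1$, and for $\alpha\in[0,1)$, write $t=(w-\alpha s)/\beta$ and define

$$F_s(\alpha,w)=2\alpha+\beta\,\varrho(|t|^2)\Big(\chi\langle s,t\rangle-\frac{|t|^2}2\Big)+|s|^2\int_0^\alpha\Big(\chi-\frac{\omega\chi^2}2\Big).$$

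We have $\partial_\alpha t=(t-s)/\beta$ and $\partial_wt=\mathrm{Id}/\beta$, and the prefactor $\beta$ cancels these denominators. So $F_s$ extends to an $L$-Lipschitz function on $[0,1]\times E$, with $L$ depending only on $k$. On $\{\alpha\le1-\delta\}$ its gradient is Lipschitz, with a constant depending only on $k$ and $\delta$. Since $F_s(0,\cdot)$ does not depend on $s$,

$$|F_s(\alpha,w)-F_0(\alpha,w)|\le2L\alpha.\tag{7}$$

Where $|t|\le1$, differentiation gives

$$p:=\nabla_wF_s=\chi s-t,\qquad u:=\partial_\alpha F_s-2=\kappa-\frac{|p|^2}2,\tag{8}$$

with $\kappa=(k+1)\beta^k\langle s,t\rangle+(1-\omega)\chi^2|s|^2/2$.

*Step 2: Gluing.* Fix a small $\delta>0$ and a smooth function $\phi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $z\in\mathbb R^M$, set

$$a(z)=\Big(1-\frac1{\sqrt2}\min_{1\le i\le N}|z-\Pi z-\xi_i|\Big)_+,$$

$$G(z)=F_0(a(z),\Pi z)+\sum_{i=1}^N\phi\Big(\frac{\langle z,\xi_i\rangle}\delta\Big)\,(F_{s_i}-F_0)(a(z),\Pi z).$$

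The Lipschitz constant of $G$ is $O(N/\delta)$, and $\mathbb E|V|^4$ is bounded. The complement of $\mathcal T$ thus contributes $o(1)$ to the expectation in (2).

On $\mathcal T$, use $Z-\Pi Z=\beta\xi_0+\alpha\xi_I$. By (4), for $j\ge1$,

$$\langle Z,\xi_j\rangle=\alpha\mathbf 1_{j=I}+O(\varepsilon),\qquad|Z-\Pi Z-\xi_j|^2=2\beta^2+2\alpha\mathbf 1_{j\ne I}+O(\varepsilon).$$

Hence $a(Z)=\alpha+O(\sqrt\varepsilon)$. For large $M$, every summand with $i\ne I$ vanishes near $Z$. The remaining cutoff can vary near $Z$ only if $\alpha\le3\delta$, and there (7) compensates for its derivative of order $1/\delta$. So $|\nabla G(Z)|$ is bounded independently of $\delta$. The values $\alpha\notin[3\delta,1-\delta]$ therefore contribute $O(\delta)$.

For $\alpha\in[3\delta,1-\delta]$, the cutoff equals 1 near $Z$, and $I$ is the unique minimizing index in $a$. Let $e=(\xi_I-\xi_0)/|\xi_I-\xi_0|$, a unit vector orthogonal to $E$. Then $\nabla a(Z)=e/\sqrt2$ and $\Pi Z=\beta t+\alpha s_I+O(\varepsilon)$. Consequently,

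$$\nabla G(Z)=\Big(\sqrt2+\frac u{\sqrt2}\Big)e+p+o(1),\qquad V=\sqrt2\,e+s_I-t+o(1),$$

with $p$ and $u$ given by (8) at $s=s_I$. Put $R=\big((\sqrt2+u/\sqrt2)^2+|p|^2\big)^{1/2}$. Since $\delta$ is arbitrary,

$$\Delta(x)\le\mathbb E\Big[\beta^{2k}|s_I|^2+\frac{u^2}2+\gamma(R-\sqrt2)^2\Big]+o(1).\tag{9}$$

*Step 3: Estimation.* The vector $(\sqrt2+u/\sqrt2,\,p)$ is at distance $|\kappa|/\sqrt2$ from $(\sqrt2-|p|^2/(2\sqrt2),\,p)$, whose squared norm is $2+|p|^4/8$. Hence

$$(R-\sqrt2)^2\le\frac12\Big(|\kappa|+\frac{|p|^4}{16}\Big)^2=\frac{\kappa^2}2+|p|^4\Big(\frac{|\kappa|}{16}+\frac{|p|^4}{512}\Big).$$

We have $|p|^4\le8b(|s|^2+|t|^2)\le16b$ and $\int_0^1|\kappa|\,d\alpha\le3b/2$. The last term therefore integrates to at most $b^2(|s|^2+|t|^2)$.

Completing a square gives

$$\frac{u^2}2+\frac{\gamma\kappa^2}2=\frac{1+\gamma}2\Big(c_\alpha\langle s,t\rangle-\frac{1-\omega}2|t|^2\Big)^2+\frac\omega8|p|^4,\tag{10}$$

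where $c_\alpha=(k+1)\beta^k+(1-\omega)\chi$ lies in $[0,k\beta^k+1]$. In particular,

$$\int_0^1c_\alpha^2\,d\alpha\le\frac{k^2}{2k+1}+\frac{2k}{k+1}+1\le\frac{q+10}4.$$

After integration in $\alpha$, these bounds are polynomials of the kind treated in the preliminaries. We may thus replace $s_I$ by $s\sim\nu$ at a cost $o(1)$.

Because $\mathbb Es=0$, the cross term in the square in (10) vanishes. Also $\mathbb E\langle s,t\rangle^2\le\Lambda\eta^2$ and $\mathbb E|t|^4\le b\eta^2$. The function $\chi\mapsto\mathbb E|\chi s-t|^4$ is convex and, by Jensen's inequality, minimal at zero, so $\mathbb E|p|^4\le\mathbb E|s-t|^4$. Finally, $\int_0^1\beta^{2k}d\alpha=1/q$. Inserting these estimates in (9) proves (6). ∎

### Recovery Under a Strong Penalty

**Theorem 2.** *Let Assumptions 1–4 hold with $\ell\in(0,\infty]$. Suppose that, for constants $Q$ and $\rho$, the support of $\nu$ splits into $Q$ Borel cells of diameter at most $\rho$. Then*

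$$W_2^2(\mu_{\hat x},\nu)\le5\rho^2+\frac{12Q}\ell+o(1).$$

*The bound with $\ell=\infty$ also holds for minimizers of the exact loss $J_\infty(x)=W_1(\mathrm{law}(Y),\mathrm{law}(y_I))$.*

*Proof.* Let $f$ be 1-Lipschitz and put $D(z)=\max_i(f(y_i)-|z-y_i|)$. Then $D\le f$, $D(y_i)=f(y_i)$, and $|\nabla D|=1$ almost everywhere. Kantorovich–Rubinstein duality gives $J\ge J_\infty$.

On $\mathcal T$, we have $|y_i-Y|^2=2+|s_i-t|^2+O(\varepsilon)$ for all $i$ at once. Moreover, $\sqrt{2+z}\ge\sqrt2+z/4$ on $[0,4]$. Applying this to an arbitrary coupling, with $\hat\nu$ the empirical law of the $s_i$, gives

$$J(x)\ge J_\infty(x)\ge\sqrt2+\tfrac14W_2^2(\mu_x,\hat\nu)-o(1).\tag{11}$$

Now take $x=x^*$. Let $\nu_j$ and $\hat\nu_j$ be the cell masses. They differ by $o(1)$, so they admit a coupling $(\pi_{jl})$ with off-diagonal mass $o(1)$. Set $r=\pi_{jl}/(\nu_j\hat\nu_l)$ when $t$ lies in cell $j$ and $s_I$ in cell $l$, ignoring null cells. The conditional means of $r$ given $t$ and given $I$ both equal one, so $rV$ is a flow. Since $\pi_{jl}\le\hat\nu_l$,

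$$\mathbb Er^2\le\sum_{j,l}\frac{\pi_{jl}}{\nu_j}\le Q.$$

It follows that $\mathbb Er^2|V|^2\le6Q+o(1)$. Also $(\mathbb Er|V|)^2\le\mathbb Er|V|^2\le2+\rho^2+o(1)$. By (3),

$$J(x^*)\le\sqrt2+\frac{\rho^2}{2\sqrt2}+\frac{3Q}{2\ell}+o(1).$$

Together with (11), this gives $W_2^2(\mu_{\hat x},\hat\nu)\le\sqrt2\rho^2+6Q/\ell+o(1)$. The same coupling gives $W_2^2(\hat\nu,\nu)\le\rho^2+o(1)$, and the triangle inequality proves the claim. For the exact loss, use $J_\infty(x^*)\le\mathbb Er|V|$ instead. ∎

### The Sharp Law for a Fixed Molecule

Fix a finite-dimensional rotation-invariant space of volumes and a linear map $P$ from it to $\mathbb R^d$. Embed $\mathbb R^d$ isometrically in $\mathbb R^M$, and let $H_\theta x=P(\theta\cdot x)$ with $\theta$ uniform on $SO(3)$.

Fix a volume $x^\circ$ whose centered images $S(\theta)=H_\theta x^\circ-\mathbb EH_\theta x^\circ$ satisfy $\mathbb E|S|^2=1$. Fix also a compact convex set $\mathcal X^\circ$ that contains $x^\circ$ and its spherical average. For a constant $v>0$, take $x^*=\sqrt v\,x^\circ$ and $\mathcal X=\sqrt v\,\mathcal X^\circ$.

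**Theorem 3.** *There are constants $c,C>0$, depending only on these fixed objects, for which the following holds under Assumptions 2 and 4.*

*(a) If $(1+\ell)v\le c$, then, with probability tending to one, every minimizer satisfies*

$$c(1+\ell)v\le\frac{\eta(\hat x)^2}v\le C(1+\ell)v.$$

*(b) If $v\le c$ and $1\le\ell v\le\infty$, then $W_2^2(\mu_{\hat x},\nu)\le Cv(\ell v)^{-2/5}+o(1)$.*

*Proof.* Assumption 3 holds with $b$ equal to a constant times $v$. Theorem 1(b) then gives the upper bound in (a).

The map $S$ is smooth and $SO(3)$ has dimension three. So Theorem 2 applies with $\rho=z\sqrt v$ and $Q\le Cz^{-3}$ for any $z\in(0,1]$. Taking $z=(\ell v)^{-1/5}$, or $z$ arbitrarily small if $\ell=\infty$, proves (b).

For the lower bound in (a), we exhibit a volume that beats every volume too close to $\bar x$. Put $B=(1+\sqrt2\ell)v$, which is small and at least $v$. For a constant $h\in(0,1]$ to be chosen, let

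$$\tau=h^2\sqrt B,\qquad k=\frac1{h^2B},\qquad x_\tau=\bar x+\tau(x^*-\bar x)\in\mathcal X.$$

Its centered clean images are $t=\tau\sqrt v\,S(\theta)$. The constants in Steps 1 and 2 do not depend on $h$, $v$, or $\ell$.

*Step 1: A flow that changes the pose along the segment.* Write $s_i=\sqrt v\,S_i$, let $\bar S$ be the mean of the $S_i$, and put $a_i(\theta)=\langle S_i-\bar S,S(\theta)\rangle$. Using a bi-invariant metric on $SO(3)$, define

$$r_i=1-h\sqrt B\,\beta^k\operatorname{div}\nabla a_i,\qquad j_i=-h\sqrt B\,k\beta^{k-1}\nabla a_i.$$

Then $\partial_\alpha r_i+\operatorname{div}j_i=0$. The average of $r_i$ over $i$ is one, and $r_i=1$ at $\alpha=1$.

For Lipschitz $D$, set $f_i(\alpha,\theta)=\mathbb E_{n_0}D(\beta(t+n_0)+\alpha y_i)$. Integration by parts gives

$$\frac d{d\alpha}\int r_if_i\,d\theta=\int\big(r_i\,\partial_\alpha f_i+\langle j_i,\nabla_\theta f_i\rangle\big)\,d\theta.$$

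Integrate in $\alpha$ and average over $i$. The left side becomes $\mathbb E[D(y_I)-D(Y)]$. By the chain rule, this shows that

$$U=r_IV-\zeta,\qquad\zeta=h\sqrt v\,\beta^k\,dS(\theta)[\nabla a_I],$$

is a flow.

*Step 2: Its cost.* For small $B$, we have $r=r_I\in[1/2,3/2]$. On $\mathcal T$,

$$|U|^2=r^2(2+|\psi|^2)+o(1),\qquad\psi=s_I-t-\zeta/r.$$

By the law of large numbers, we may replace $s_I$ by $s=\sqrt v\,S(\theta')$ and $a_I$ by $\langle S(\theta'),S(\theta)\rangle$, where $\theta'$ is an independent uniform pose. Note that $\mathbb Er=1$, $|\psi|^2\le Cv$, and $2\sqrt2\sqrt{2+z}=4+z-z^2/8+O(z^3)$. Thus (3) yields

$$K(x_\tau)\le2+\mathbb Er|\psi|^2+\frac{2\mathbb E(r-1)^2+\mathbb Er(r-1)|\psi|^2}{1+\gamma}-\frac\omega8\mathbb Er|\psi|^4+Cv^3+o(1).$$

Here $\mathbb Er|\psi|^2=\mathbb Er|s-t|^2-2\mathbb E\langle s-t,\zeta\rangle+\mathbb E[|\zeta|^2/r]$.

Let $g=\mathbb E|\nabla_\theta\langle S(\theta'),S(\theta)\rangle|^2$. This is positive: otherwise the inner product would equal its mean, zero, for all $\theta$ and $\theta'$, which forces $S=0$. Since $\zeta$ is linear in the centered vector $S(\theta')$, we have $\mathbb E\langle t,\zeta\rangle=0$. Therefore

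$$2\mathbb E\langle s-t,\zeta\rangle=\frac{2hvg}{k+1}\ge gh^3Bv.$$

For the other terms, use $\int_0^1\beta^kd\alpha\le h^2B$ and $|\psi-s|\le C\sqrt v(\tau+\beta^k)$. These give

$$\mathbb Er|s-t|^2\le v+h^4Bv+CvB^{3/2},\qquad\mathbb E\frac{|\zeta|^2}r+\frac{2\mathbb E(r-1)^2}{1+\gamma}\le Ch^4Bv+o(1),$$

$$\big|\mathbb Er(r-1)|\psi|^2\big|\le CvB^{3/2},\qquad\big|\mathbb Er|\psi|^4-\mathbb E|s|^4\big|\le Cv^2\sqrt B.$$

Fix $h$ so small that the $h^4$ terms total at most $gh^3Bv/2$, and put $c_1=gh^3/2$. Since $v\le B$,

$$K(x_\tau)\le2+v-\frac\omega8\mathbb E|s|^4-c_1Bv+CvB^{3/2}+o(1).\tag{12}$$

*Step 3: Comparison.* Apply Proposition 1 with $\Lambda=v$ and $q=2/(c_1B)$, which is at least 3 for small $B$. For every $x\in\mathcal X$,

$$\mathbb E|s-t|^4\le\mathbb E|s|^4+Cv^{3/2}\eta(x)\le\mathbb E|s|^4+C(v^3+\eta(x)^2).$$

Also $\gamma b^2(v+\eta(x)^2)\le CBv^2+o(1)$. Lemma 1 and (5) now give

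$$K(x)\ge2+v-\frac\omega8\mathbb E|s|^4-\frac{c_1}2Bv-C\eta(x)^2-CBv^2-o(1).\tag{13}$$

Combining (12) and (13) with $K(\hat x)\le K(x_\tau)$, we obtain

$$C\eta(\hat x)^2\ge\frac{c_1}2Bv-CvB^{3/2}-o(1).$$

For sufficiently small $B$, the right side is at least $c_1Bv/4$ with probability tending to one. This proves the lower bound in (a). ∎
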